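\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\hol}{hol}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[The reproducing kernel of the reachable space]{A short proof of the reproducing kernel description of the reachable space of a heated rod}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\'opez-Garc\'{\i}a showed that the reachable space of the heat equation on a finite rod, with $L^2$ Dirichlet controls at both ends, is the direct sum of two reproducing kernel Hilbert spaces on a square, and he computed the kernels. We give a short proof. For a fixed final time, everything follows from one Gaussian integral. Independence of the final time, previously deduced from null controllability, follows from the equality of two Gram matrices and the Fredholm alternative. This second argument also reproves the theorem of Hartmann and Orsoni that the reachable space is the Bergman space of the square.
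\end{abstract}

\maketitle

\section{Introduction}

Given $T>0$, we study a rod of unit length whose temperature is prescribed at both ends:
\begin{equation}\label{heat}
\begin{aligned}
&\partial_t w=\partial_{xx}w, && 0<x<1,\ 0<t<T,\\
&w(0,t)=u_\ell(t),\quad w(1,t)=u_r(t), && 0<t<T,\\
&w(x,0)=0, && 0<x<1.
\end{aligned}
\end{equation}
All functions are complex valued. The reachable space at time $T$ is
$$\cR_T:=\{w(\cdot,T): u_\ell,u_r\in L^2(0,T)\}.$$
That it is the same for all $T$ is usually derived from the null controllability theorem of Fattorini and Russell \cite{FR}; see \cite{Seidman}.

Let $Q:=\{x+iy:|y|<x,\ |y|<1-x\}$. Martin, Rosier and Rouchon \cite{MRR} and Dard\'e and Ervedoza \cite{DE} proved, respectively, the right and the left inclusion in
$$\hol(\overline Q)\subset \cR_T\subset \hol(Q).$$
Hartmann, Kellay and Tucsnak \cite{HKT} placed $\cR_T$ between the Hardy--Smirnov space and the Bergman space $A^2(Q)$. Orsoni \cite{Orsoni} and Kellay, Normand and Tucsnak \cite{KNT} wrote it as a sum of two Bergman spaces on sectors. Hartmann and Orsoni \cite{HO} then obtained
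$$\cR_T=A^2(Q)$$
by separation of singularities. Glass \cite{Glass} has recently given a quantitative proof of the inclusion $A^2(Q)\subset\cR_T$.

The main result of L\'opez-Garc\'{\i}a \cite[Theorem 4]{LG} also describes the Hilbert structure at each time $T$. It splits $\cR_T$ into two reproducing kernel Hilbert spaces (RKHSs) on $Q$ with explicit kernels. His proof estimates a theta series case by case, treats the double series for the kernel in a separate proposition, and passes through the problem with one control before applying general theorems on ranges and sums of RKHSs. Its deepest ingredient is null controllability, which is quoted to make the spaces independent of $T$.

We simplify both parts. For fixed $T$ we keep the integral operators of \cite{LG} but compute the kernel of a single Gaussian first. Its diagonal values are squared norms, and they give all the convergence that is needed. A reader who takes independence of $T$ as known, as \cite{LG} does, needs only Lemma \ref{gauss} and the proof of Theorem \ref{main}.

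We then remove null controllability from the argument. The exponential controls $e^{-k^2\pi^2t}(1,(-1)^{k+1})$ turn out to have the same Gram matrix in $L^2(0,\infty)$ as the states they produce have in $A^2(Q)$. This leads to $\cR_T=A^2(Q)$ for every $T$, with no biorthogonal families, sectors or separation of singularities. We do not know of an earlier occurrence of this isometry.

Apart from the standard formulas for the solution of \eqref{heat}, we quote only the Fredholm alternative and the density of polynomials in the Bergman space of a Jordan domain.

\section{Statement of the results}

We use the notation of \cite{LG}. Let $\cR_T^+$ and $\cR_T^-$ be the subspaces of $\cR_T$ obtained with $u_r=-u_\ell$ and with $u_r=u_\ell$, respectively. Put
$$Q_\infty:=\bigcup_{n\in\Z}(n+Q)=\{z\in\C:\Re\,(z+n)^2>0\text{ for all }n\in\Z\}.$$
A function on $(0,1)$ has at most one odd, $2$-periodic, holomorphic extension to $Q_\infty$. We identify it with that extension when there is one.

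For $\Re(z^2)>0$ and $\Re(\zeta^2)>0$ let
$$\cK_0(z,\zeta;T):=\frac{z\bar\zeta}{\pi}\,e^{-\frac{z^2+\bar\zeta^2}{4T}}
\left(\frac1{(z^2+\bar\zeta^2)^2}+\frac1{4T(z^2+\bar\zeta^2)}\right),$$
and set
\begin{align*}
\cK_\pm(z,\zeta;T)&:=\sum_{m,n\in\Z}(\pm1)^{m+n}\cK_0(z+n,\zeta+m;T),\\
\cK_\ell(z,\zeta;T)&:=\sum_{m,n\in\Z}\cK_0(z+2n,\zeta+2m;T).
\end{align*}
These series converge absolutely on $Q_\infty\times Q_\infty$ by Lemma \ref{gauss}. Sorting the terms of $\cK_\pm$ by the parities of $m$ and $n$ gives the four-term expressions in \cite[Theorem 3]{LG}.

\begin{theorem}[L\'opez-Garc\'{\i}a]\label{main}
Let $T>0$.
\begin{enumerate}
\item $\cK_\pm(\cdot,\cdot;T)$ is the reproducing kernel of a Hilbert space $\cH^\pm_T(Q)\subset\hol(Q)$, and
$$\cR^\pm_T=\{f\in\hol(Q_\infty):\pm f(z+1)=f(z)=-f(-z),\ f|_Q\in\cH_T^\pm(Q)\}.$$
\item $\cR_T=\cR_T^++\cR_T^-$ and $\cR_T^+\cap\cR_T^-=\{0\}$.
\item The space $\cR_T|_Q=\cH_T^+(Q)+\cH_T^-(Q)$, with the norm
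\begin{equation}\label{norm}
\|f\|_T^2:=2\min\big\{\|f_+\|^2_{\cH^+_T}+\|f_-\|^2_{\cH_T^-}:f=f_++f_-,\ f_\pm\in\cH_T^\pm(Q)\big\},
\end{equation}
is a RKHS with kernel
$$\cK_\ell(z,\zeta;T)+\cK_\ell(z+1,\zeta+1;T),\qquad z,\zeta\in Q.$$
Moreover, $\frac14\|f\|_T^2$ is the least value of $\|u_\ell\|^2+\|u_r\|^2$ among controls that reach $f$ at time $T$.
\end{enumerate}
\end{theorem}

Constant factors in the norms are not tracked in \cite{LG}: the statement there has the kernel above, while the proof arrives at twice that kernel. Multiplying a squared norm by $c$ divides the kernel by $c$, and the factor $2$ in \eqref{norm} makes the stated kernel exact.

The remaining assertion of \cite[Theorem 4]{LG} is that the subscript $T$ can be dropped from $\cR_T$ and $\cR_T^\pm$. We prove it in the following stronger form, whose first equality is due to Hartmann and Orsoni \cite{HO}.

\begin{theorem}\label{bergman}
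For every $T>0$ we have the equalities of sets
$$\cR_T|_Q=A^2(Q),\qquad \cH_T^\pm(Q)=\{f\in A^2(Q):f(1-z)=\mp f(z)\}.$$
In particular, $\cR_T$, $\cR_T^+$ and $\cR_T^-$ do not depend on $T$.
\end{theorem}

The case of one control \cite[Theorems 1 and 2]{LG} follows by a change of scale.

\begin{corollary}\label{one}
Let $T>0$ and $D:=2Q$. Then $\cK_\ell(\cdot,\cdot;T)$ is the reproducing kernel of a Hilbert space whose elements are the $f\in A^2(D)$ with $f(2-z)=-f(z)$. As $f$ runs over this space, $f(x)$ runs over the states reachable with $u_r=0$, and $f(x+1)$ over those reachable with $u_\ell=0$.
\end{corollary}

Section \ref{prelim} contains the computations, and Section \ref{proofs} derives the three results from them.

\section{Preliminaries}\label{prelim}

Inner products are linear in the first variable. The space $A^2(Q)=\hol(Q)\cap L^2(Q)$ carries the inner product $\int_Qf\bar h\,dA$, where $dA=dx\,dy$.

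We reverse time in the controls, writing $a(t):=u_\ell(T-t)$ and $b(t):=u_r(T-t)$. Extended by zero, $u:=(a,b)$ belongs to $U:=L^2((0,\infty);\C^2)$. For $z\in\C$ and $k\ge1$ put
\begin{gather*}
g_z(t):=\frac{z}{4\sqrt\pi\,t^{3/2}}\,e^{-z^2/(4t)},\\
\lambda_k:=k^2\pi^2,\qquad s_k(z):=\sin k\pi z,\qquad \psi_k(t):=e^{-\lambda_kt}\big(1,(-1)^{k+1}\big).
\end{gather*}
System \eqref{heat} has a unique solution in $C([0,T];W^{-1,2}(0,1))$. The method of images and separation of variables give its final state in two forms (see \cite[Theorem 6.3.1]{Cannon}, \cite[Section 2]{HKT} or \cite[Section 2]{Orsoni}):
\begin{align}
w(x,T)&=2\int_0^T\Big(a(t)\sum_{n\text{ even}}g_{x+n}(t)-b(t)\sum_{n\text{ odd}}g_{x+n}(t)\Big)dt,\label{images}\\
w(\cdot,T)&=\Phi u:=\sum_{k\ge1}2k\pi\,\langle u,\psi_k\rangle_U\,s_k.\label{sines}
\end{align}

The first lemma is all the analysis behind Theorem \ref{main}. The integral \eqref{gram0} is the one computed in \cite{LG}; here it also serves as the estimate.

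\begin{lemma}\label{gauss}
The series $G_z^\pm:=\sum_{n\in\Z}(\pm1)^ng_{z+n}$ converge absolutely in $L^2(0,T)$, locally uniformly for $z\in Q_\infty$. The series $\cK_\pm$ converge absolutely on $Q_\infty\times Q_\infty$, and
$$\langle G_z^\pm,G_\zeta^\pm\rangle=\cK_\pm(z,\zeta;T).$$
For each $a\in L^2(0,T)$, the function $L^\pm a(z):=\int_0^TG_z^\pm(t)a(t)\,dt$ is holomorphic on $Q_\infty$ and satisfies
\begin{equation}\label{sym}
\pm f(z+1)=f(z)=-f(-z).
\end{equation}
\end{lemma}

\begin{proof}
If $\Re(z^2)>0$ and $\Re(\zeta^2)>0$, the substitution $s=1/(4t)$ gives
\begin{equation}\label{gram0}
\int_0^Tg_z\overline{g_\zeta}\,dt=\frac{z\bar\zeta}{\pi}\int_{1/(4T)}^\infty s\,e^{-(z^2+\bar\zeta^2)s}\,ds=\cK_0(z,\zeta;T).
\end{equation}
On a compact subset of $Q_\infty$, the functions $\Re\,(z+n)^2/(1+n^2)$ are positive and continuous, and they tend uniformly to $1$ as $|n|\to\infty$. They therefore have a common lower bound $c>0$, and on that set
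$$\|g_{z+n}\|^2=\cK_0(z+n,z+n;T)\le Ce^{-cn^2/(2T)}.$$
This proves the convergence of $G_z^\pm$. By \eqref{gram0} and the Cauchy--Schwarz inequality, $\cK_\pm$ is the absolutely convergent expansion of $\langle G_z^\pm,G_\zeta^\pm\rangle$.

On $\{\Re(z^2)>0\}$ the function $g_z(t)$ is holomorphic in $z$ and locally bounded uniformly in $t$, so $\int_0^Tg_za\,dt$ is holomorphic there. Thus $L^\pm a$ is a locally uniform sum of holomorphic functions. Finally, \eqref{sym} follows by reindexing the series and using $g_{-z}=-g_z$.
\end{proof}

The rest of this section prepares Theorem \ref{bergman}. Let $p:=(1+i)/2$, so that $Q$ has vertices $0,p,1,\bar p$. The map $z\mapsto p-iz$ is a quarter turn of $Q$. The turned sines
$$f_k(z):=\frac{s_k(p-iz)}{s_k(p)},\qquad k\ge1,$$
satisfy
\begin{equation}\label{fk}
f_k''=\lambda_kf_k,\qquad f_k(0)=1,\quad f_k(1)=(-1)^{k+1},\qquad f_k(p)=f_k(\bar p)=0.
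\end{equation}
A quarter turn reverses time in the heat equation. Strohmaier and Waters \cite{SW} used this to construct reachable states, and the same turn of $Q$ appears in a different norm identity in \cite{HO2}.

\begin{lemma}\label{dense}
The linear span of the $f_k$ is dense in $A^2(Q)$.
\end{lemma}

\begin{proof}
After the quarter turn, it suffices to treat the $s_k$. The function $\varphi(z)=\cos\pi z$ is injective on $\overline Q$, since $\varphi(z)=\varphi(\zeta)$ requires $z-\zeta$ or $z+\zeta$ to be an even integer. Hence $\Omega=\varphi(Q)$ is a bounded Jordan domain, and $F\mapsto(F\circ\varphi)\varphi'$ is unitary from $A^2(\Omega)$ onto $A^2(Q)$. By Carleman's theorem, polynomials are dense in the Bergman space of any bounded Jordan domain (see \cite[Chapter I, \S3]{Gaier}). Their images $-\pi F(\cos\pi z)\sin\pi z$ are linear combinations of the $s_k$.
\end{proof}

Since $k\pi\|\psi_k\|_U=1$, and the $s_k$ are orthogonal in $W^{-1,2}(0,1)$ with norms $O(1/k)$, the series \eqref{sines} defines a bounded operator $\Phi:U\to W^{-1,2}(0,1)$. Let $M$ be the closed span of the $\psi_k$ in $U$. We identify functions in $A^2(Q)$ with their restrictions to $(0,1)$. Convergence in $A^2(Q)$ then implies convergence as distributions on $(0,1)$.

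The next result is an analogue for the rod of the half-line isometries in \cite{AHS} and \cite[Section 2]{Orsoni}.

\begin{proposition}\label{iso}
$\Phi$ vanishes on $M^\perp$ and maps $M$ isometrically onto $A^2(Q)$.
\end{proposition}

\begin{proof}
The first claim is clear from \eqref{sines}. For the second we show that
\begin{equation}\label{gram}
\langle f_j,f_k\rangle_{A^2(Q)}=\frac1{k\pi}\int_0^1f_js_k\,dx=\langle\psi_j,\psi_k\rangle_U=\frac{1+(-1)^{j+k}}{\lambda_j+\lambda_k}.
\end{equation}
The last equality is immediate. Integration by parts and \eqref{fk} give
$$(\lambda_j+\lambda_k)\int_0^1f_js_k\,dx=\big[f_j's_k-f_js_k'\big]_0^1=k\pi\big(1+(-1)^{j+k}\big).$$
For the area integral we use d'Alembert's parallelogram rule. Write $z=\alpha p+\beta\bar p$ with $0<\alpha,\beta<1$, so that $dA=\frac12\,d\alpha\,d\beta$, and let $F=f_j\overline{f_k}$. Since $|p|^2=\frac12$ and $p^2+\bar p^2=0$,
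$$\partial_\alpha\partial_\beta F=|p|^2\big(f_j''\overline{f_k}+f_j\overline{f_k''}\big)+(p^2+\bar p^2)f_j'\overline{f_k'}=\tfrac12(\lambda_j+\lambda_k)F.$$
Integrating in $\alpha$ and $\beta$ and using \eqref{fk}, we get
$$(\lambda_j+\lambda_k)\int_QF\,dA=F(0)+F(1)-F(p)-F(\bar p)=1+(-1)^{j+k}.$$
This proves \eqref{gram}.

By \eqref{gram} and Lemma \ref{dense}, the assignment $\psi_j\mapsto f_j$ extends to a unitary operator $V:M\to A^2(Q)$. The second equality in \eqref{gram} says that $\Phi\psi_j$ is the sine series of $f_j$. Thus $\Phi$ and $V$ agree on every $\psi_j$. Both are continuous from $M$ into the distributions on $(0,1)$, so they agree on $M$.
\end{proof}

\section{Proofs of the results}\label{proofs}

The first proof uses only Lemma \ref{gauss}. The Hilbert structures in it are the usual ones for a range and for a sum \cite{Aronszajn,SS}, and we verify the reproducing property directly.

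\begin{proof}[Proof of Theorem \ref{main}]
Formula \eqref{images} reads
\begin{equation}\label{split}
w(\cdot,T)=L^+(a-b)+L^-(a+b).
\end{equation}
Hence $\cR_T^\pm=\Ran L^\pm$ and $\cR_T=\cR_T^++\cR_T^-$. By \eqref{sym}, a function in both summands satisfies $f(z)=f(z+1)=-f(z)$, so it is zero. This proves part (2).

Let $\cH^\pm_T(Q):=(\Ran L^\pm)|_Q$, and let $E^\pm\subset L^2(0,T)$ be the closed span of the functions $\overline{G^\pm_\zeta}$, $\zeta\in Q$. Because
$$L^\pm a(\zeta)=\big\langle a,\overline{G^\pm_\zeta}\big\rangle,$$
the map $a\mapsto L^\pm a|_Q$ has null space $(E^\pm)^\perp$. It is thus a bijection from $E^\pm$ onto $\cH_T^\pm(Q)$, and we declare it unitary. The same formula shows that evaluation at $\zeta$ is represented by $L^\pm\overline{G_\zeta^\pm}=\cK_\pm(\cdot,\zeta;T)$. A function satisfying \eqref{sym} is determined by its values on $Q$, so part (1) follows.

By part (2), each $f\in\cR_T|_Q$ has exactly one decomposition $f_++f_-$. So \eqref{norm} is a Hilbert norm for which the summands are orthogonal, and
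$$\big\langle f,\tfrac12(\cK_++\cK_-)(\cdot,\zeta;T)\big\rangle_T=f_+(\zeta)+f_-(\zeta)=f(\zeta).$$
In $\frac12(\cK_++\cK_-)$ the terms with $m+n$ odd cancel. Those with $m,n$ both even add up to $\cK_\ell(z,\zeta;T)$, and those with $m,n$ both odd to $\cK_\ell(z+1,\zeta+1;T)$. Lastly, the norm of $f_\pm$ is the least norm of a preimage under $L^\pm$. Minimizing over the controls that reach $f$, we obtain from \eqref{split}
\[
\|f\|_T^2=2\min\big(\|a-b\|^2+\|a+b\|^2\big)=4\min\big(\|a\|^2+\|b\|^2\big).\qedhere
\]
\end{proof}

To pass from Proposition \ref{iso} to a finite time we use a compactness--uniqueness argument of the kind familiar from \cite{BLR}. The uniqueness statement $N_T=\{0\}$ below is a classical fact about exponential sums \cite{Schwartz}, which here has a very short proof.

\begin{proof}[Proof of Theorem \ref{bergman}]
Regard $\Phi$ as an operator from $U$ to $A^2(Q)$. By Proposition \ref{iso}, $\Phi\Phi^*=I$ and $\Phi^*$ maps $A^2(Q)$ bijectively onto $M$. Put
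$$\Phi_Tu:=\Phi(\mathbf 1_{(0,T)}u),\qquad \Psi_Tu:=\Phi(\mathbf 1_{(T,\infty)}u).$$
Then $\cR_T|_Q=\Ran\Phi_T$ by \eqref{sines}, and
$$\Phi_T\Phi_T^*=I-\Psi_T\Psi_T^*.$$
We have $k\pi\|\mathbf 1_{(T,\infty)}\psi_k\|_U=e^{-\lambda_kT}$ and $\|s_k\|_{A^2(Q)}\le e^{k\pi/2}$. So \eqref{sines} expresses $\Psi_T$ as a sum of rank one operators whose norms are at most $2e^{k\pi/2-\lambda_kT}$. These bounds are summable, and therefore $\Psi_T$ is compact.

By the Fredholm alternative, $\Phi_T\Phi_T^*$ has a finite-dimensional null space, and it is onto if that null space is zero. The null space equals $\ker\Phi_T^*$, which $\Phi^*$ maps bijectively onto
$$N_T:=\{u\in M:u=0\text{ a.e. on }(0,T)\}.$$
Hence $\dim N_T<\infty$ for every $T>0$.

Suppose that $0\ne u\in N_T$. The left shifts $v\mapsto v(\cdot+\tau)$, $\tau>0$, are bounded on $U$ and multiply each $\psi_k$ by a scalar, so they preserve $M$. The functions $u(\cdot+\tau)$ with $0<\tau<T/2$ therefore lie in $N_{T/2}$. Their supports have distinct left endpoints, so they are linearly independent. This contradicts $\dim N_{T/2}<\infty$. Thus $N_T=\{0\}$, and $\Ran\Phi_T=A^2(Q)$.

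By \eqref{sym}, the elements of $\cH_T^\pm(Q)$ satisfy $f(1-z)=\mp f(z)$. The two spaces add up to $A^2(Q)$, so they are exactly its odd and its even part with respect to the point $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{one}]
Since $g_{2z}(4t)=\frac14g_z(t)$, for $z,\zeta\in D$ we have
\begin{gather*}
\int_0^Ta(t)\sum_{n\text{ even}}g_{z+n}(t)\,dt=\int_0^{T/4}G^+_{z/2}(t)\,a(4t)\,dt,\\
\cK_\ell(z,\zeta;T)=\tfrac14\,\cK_+(z/2,\zeta/2;T/4).
\end{gather*}
As $a$ varies, the first line runs over the functions $f(z)=h(z/2)$ with $h\in\cH^+_{T/4}(Q)$. By the second line, this space has kernel $\cK_\ell$ when $f$ is given the norm $2\|h\|_{\cH^+_{T/4}}$. Theorem \ref{bergman} identifies its elements. The statements about reachable states are \eqref{images} with $b=0$ and with $a=0$.
\end{proof}

\section*{Conclusion}

The paper \cite{LG} ends by asking for a more tractable description of the spaces $\cH_T^\pm(Q)$ and for their relation to the Bergman space characterizations. As sets, they are the odd and even parts of $A^2(Q)$, as one can also deduce from \cite{HO}. The proof above relates the norms as well. The control of least norm reaching $f$ at time $T$ is $\Phi_T^*(\Phi_T\Phi_T^*)^{-1}f$, and $\|\Psi_T\|\to0$ as $T\to\infty$. Hence
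$$\tfrac14\|f\|_T^2=\big\langle(I-\Psi_T\Psi_T^*)^{-1}f,f\big\rangle_{A^2(Q)}\longrightarrow\int_Q|f|^2\,dA\qquad(T\to\infty).$$
The squared Bergman norm of a state is therefore the infimum of the control energy needed to reach it when the final time is free.

\end{document}
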